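# Weight Transport at Infinite Depth: Classifying the Backward Passes of Deep ResNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation reuses the forward weights in the backward pass. Yao, Wu and Gao introduced *Neural Feature Dynamics (NFD)* and stated that, under depth-$\mu$P, this reuse stops mattering at infinite depth. We ask **how much the backward pass needs to know about the forward weights**. We let the initial backward matrices be correlated with the forward ones through an arbitrary cross-layer correlation matrix $A$. For smooth nonlinear ResNets and any fixed number of SGD steps, we prove that the width-then-depth limit of training depends only on the *weak operator limit* of $A$. For tanh-like activations, distinct operators give distinct dynamics. Backpropagation is the identity operator and NFD is the zero operator. They differ after one step, so gradient independence is not restored. Layerwise alignment, however, is irrelevant. Backward matrices that are each independent of their forward matrix can reproduce backpropagation, while matrices with layerwise correlation tending to one can reproduce NFD. Finally, sharing only $m$ sums of forward matrices reproduces backpropagation with error $O(1/m)$, uniformly in depth, and this rate is optimal.

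## 1 Introduction

Scaling the residual branches of a depth-$L$ ResNet by $1/\sqrt L$, known as depth-$\mu$P, preserves feature learning as depth grows (Yang et al., 2024; Bordelon et al., 2024). The training dynamics are hard to analyze because each matrix $\boldsymbol W_\ell$ also appears, transposed, in the backward pass. The *gradient-independence assumption (GIA)* ignores this reuse. The same reuse is called *weight transport* in work on biologically plausible learning (Lillicrap et al., 2016).

Yao et al. (2025) compare ordinary training with *decoupled* training, in which the backward matrices start from an independent copy. They state that both converge to one forward–backward system, NFD, as width and then depth tend to infinity.

These two schemes are extreme cases. A backward matrix could be correlated with its own forward matrix, with a neighbor's, or with an average over many layers. This raises the question: *which correlations between forward and backward weights survive at infinite depth?* We answer it for all Gaussian couplings that act on the layer index. Our contributions are as follows.

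- **A classification of backward passes.** Training depends continuously on the coupling in the weak operator topology, uniformly in depth (Theorem 1). Each contraction $\mathbb A$ of $L^2[0,1]$ therefore defines a limit NFD($\mathbb A$). For tanh-like activations these limits are all distinct (Theorem 2). No nondegeneracy assumption on covariances is needed.

- **GIA is not restored.** Backpropagation converges to NFD($I$), and decoupled training to NFD($0$). For activations with positive derivative, no operator other than $I$ reproduces even the first step of backpropagation (Theorem 3). This corrects Theorem 1 and Corollary 1 of Yao et al.

- **Layerwise alignment is neither necessary nor sufficient.** Every limit is compatible with every limiting correlation between a layer's forward and backward matrices (Corollary 2).

- **A depth-independent cost of weight transport.** To match backpropagation within $\epsilon$, it suffices to share $O(1/\epsilon)$ matrices, or $O(n^2/\epsilon)$ nats at width $n$, however deep the network is. Both orders are optimal (Corollary 3).

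## 2 Preliminaries

**ResNets with separate backward weights.** Let $\phi$ be the activation and $T>0$ the time horizon, and put $\sigma=\sqrt T\phi$. The network is

$$f=\tfrac1n\boldsymbol v^\top\boldsymbol h_L,\qquad \boldsymbol h_\ell=\boldsymbol h_{\ell-1}+\tfrac1{\sqrt{Ln}}\boldsymbol W_\ell\,\sigma(\boldsymbol h_{\ell-1}),\qquad \boldsymbol h_0=\tfrac1{\sqrt d}\boldsymbol U\boldsymbol x,\tag{1}$$

with i.i.d. $\mathcal N(0,1)$ initial parameters. The backward pass uses its own matrices:

$$\boldsymbol g_L=\boldsymbol v,\qquad \boldsymbol g_{\ell-1}=\boldsymbol g_\ell+\tfrac1{\sqrt{Ln}}\,\sigma'(\boldsymbol h_{\ell-1})\odot\widetilde{\boldsymbol W}_\ell^\top\boldsymbol g_\ell.\tag{2}$$

Fix a data sequence $(\boldsymbol x^k,y^k)_{k\ge0}$, a loss $\mathcal L$ and an effective learning rate $\eta\ge0$. At step $k$, put $c_k=-\eta\mathcal L'(f^k,y^k)$. Add $c_k\boldsymbol h_L$ to $\boldsymbol v$ and $c_k\boldsymbol g_0(\boldsymbol x^{k})^\top/\sqrt d$ to $\boldsymbol U$. Add $c_k\boldsymbol g_\ell\sigma(\boldsymbol h_{\ell-1})^\top/\sqrt{Ln}$ to both $\boldsymbol W_\ell$ and $\widetilde{\boldsymbol W}_\ell$.

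**Couplings.** A *coupling* is a matrix $A\in\mathbb R^{L\times L}$ of operator norm at most one. Given an independent standard Gaussian stack $(\boldsymbol W_j^\circ)$, we initialize

$$\widetilde{\boldsymbol W}_\ell=\sum_jA_{\ell j}\boldsymbol W_j+\sum_j\big(\sqrt{I_L-AA^\top}\big)_{\ell j}\boldsymbol W_j^\circ.\tag{3}$$

Each stack on its own is a standard i.i.d. initialization. The number $A_{\ell j}$ is the correlation between corresponding entries of $\widetilde{\boldsymbol W}_\ell$ and $\boldsymbol W_j$. The choice $A=I_L$ is SGD with backpropagation and learning rate $\eta n$. The choice $A=0$ is decoupled training.

**Depth as a continuous variable.** Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Layer $\ell$ occupies the cell $J_\ell=((\ell-1)/L,\ell/L)$. We identify $A$ with the integral operator whose kernel is $LA_{\ell j}$ on $J_\ell\times J_j$. This preserves the norm. We say $A_L\to\mathbb A$ *weakly* if $\langle X,A_LY\rangle\to\langle X,\mathbb AY\rangle$ for all $X,Y$.

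Let $P_m$ be the projection that averages over $m$ equal intervals. Thus $I_L$ becomes $P_L$, and $P_m$ is a coupling whenever $m$ divides $L$. For an integral operator $B$ and a kernel $K$, let $B\circ K$ be the operator with kernel $B(t,s)K(t,s)$. Finally, put

$$\underline t=\lfloor Lt\rfloor/L,\qquad \bar t=\lceil Lt\rceil/L,\qquad \chi_t=\mathbf 1_{[0,\underline t]},\qquad\bar\chi_t=\mathbf 1_{[\bar t,1]}.$$

Note that $\chi_t(s)=\bar\chi_s(t)$.

**Tensor Programs.** We use the Master Theorem (Yang & Hu, 2021, Theorem 7.4). Consider a fixed program built from Gaussian initial vectors, Gaussian matrices and their transposes, coordinate averages, and pseudo-Lipschitz coordinatewise maps. As $n\to\infty$, coordinate averages of pseudo-Lipschitz functions of its vectors converge almost surely to the corresponding expectations for variables $Z^{\boldsymbol a}$. For a matrix product,

$$Z^{\boldsymbol W\boldsymbol a/\sqrt n}=\hat Z^{\boldsymbol W\boldsymbol a}+\sum_{\boldsymbol b}Z^{\boldsymbol b}\,\mathbb E\frac{\partial Z^{\boldsymbol a}}{\partial\hat Z^{\boldsymbol W^\top\boldsymbol b}}.\tag{4}$$

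The sum runs over earlier products $\boldsymbol W^\top\boldsymbol b$, and derivatives hold deterministic coefficients fixed. The $\hat Z^{\boldsymbol W\boldsymbol a}$ are centered and jointly Gaussian, with the same Gram matrix as the $Z^{\boldsymbol a}$. Families belonging to different matrices, counting $\boldsymbol W$ and $\boldsymbol W^\top$ as different, are independent of each other and of the initial vectors.

## 3 The Infinite-Width Limit with Coupled Backward Weights

The following assumption holds throughout. It covers tanh, softplus, GELU and the identity.

**Assumption 1.** *The activation $\phi$ is $C^6$, with bounded derivatives of orders $1$ to $6$. For each $y$, $\mathcal L'(\cdot,y)$ is Lipschitz, and $\mathcal L'(0,y)\ne0$ for some $y$.*

### 3.1 Features, Gradients and Responses

The limit consists of step processes $H^k_t,G^k_t$, $t\in[0,1]$. They describe a coordinate of $\boldsymbol h_{\lfloor Lt\rfloor}$ and of $\boldsymbol g_{\lceil Lt\rceil}$ at step $k$. Put

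$$\rho_{ik}=(\boldsymbol x^{i})^\top\boldsymbol x^k/d,\qquad\Sigma^{ik}_t=\mathbb E[\sigma(H^i_t)\sigma(H^k_t)],\qquad\Theta^{ik}_t=\mathbb E[G^i_tG^k_t].$$

We let $\Sigma^{ik}$ and $\Theta^{ik}$ act as multiplication operators.

There are four independent centered Gaussian families: $(\xi^k)$ with covariance $\rho_{ik}$, a standard variable $v$, and increments $(\Delta w^k_\ell)$ and $(\Delta\tilde w^k_\ell)$. The increments are independent across cells. Within cell $\ell$ their covariances are $\int_{J_\ell}\Sigma^{ik}$ and $\int_{J_\ell}\Theta^{ik}$, respectively. Put $w^k_t=\sum_{\ell\le Lt}\Delta w_\ell^k$. Integrals against $d\tilde w^k$ are finite sums over cells.

For $s\in J_\ell$, let $D^i_s=\partial/\partial\Delta w^i_\ell$ and $\tilde D^i_s=\partial/\partial\Delta\tilde w^i_\ell$. The *responses* are

$$R^{ki}(t,s)=\mathbb E\,\tilde D^i_s\sigma(H^k_t),\qquad S^{ki}(t,s)=\mathbb E\,D^i_sG^k_t.$$

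**Proposition 1.** *Fix $L$ and $A$. As $n\to\infty$, the features and gradients converge, in the sense of the Master Theorem, to*

$$H^k_t=H^k_0+w^k_t+\langle\chi_t,\alpha^k\rangle,\qquad\alpha^k=\sum_{i<k}\big(c_i\Sigma^{ik}+A^\top\!\circ R^{ki}\big)G^i,\tag{5}$$

$$G^k_t=G^k_1+\int_{\bar t}^1\sigma'(H^k_u)\,(d\tilde w^k_u+\beta^k_u\,du),\qquad\beta^k=\sum_{i\le k}\big(\mathbf 1_{i<k}\,c_i\Theta^{ik}+A\circ S^{ki}\big)\sigma(H^i).\tag{6}$$

*Here $H^k_0=\xi^k+\sum_{i<k}c_i\rho_{ik}G^i_0$ and $G^k_1=v+\sum_{i<k}c_iH^i_1$. The output converges almost surely to $\mathring f^k=\mathbb E[G^k_1H^k_1]$, and $c_k$ now denotes $-\eta\mathcal L'(\mathring f^k,y^k)$.*

This is an explicit recursion over steps and cells. For $A=0$ the responses drop out, and it is the Euler scheme of NFD with depth rescaled to $[0,1]$.

### 3.2 The Responses Survive at Large Depth

By the *one-step test* we mean the case $\boldsymbol x^1=\boldsymbol x^0\ne0$, $\mathcal L'(0,y^0)\neq0$ and $\eta>0$. In this case write $\rho=\rho_{00}$, $\Sigma=\Sigma^{01}$ and $\dot\Sigma(t,s)=\mathbb E[\sigma'(H^1_t)\sigma'(H^0_s)]$.

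**Proposition 2.** *In the one-step test, let $Q$ solve the recursion*

$$Q(t,s)=\rho+\langle\chi_t,\Sigma\chi_s\rangle+\big\langle\chi_t,\big(A^\top\!\circ(\dot\Sigma Q)\big)\chi_s\big\rangle,\tag{7}$$

*where $\dot\Sigma Q$ is the pointwise product. Then $R^{10}=c_0\dot\Sigma Q$ and*

$$\mathring f^1=c_0\Big(\rho+\int_0^1\Sigma_t\,dt+Q(1,1)\Big).\tag{8}$$

*In particular, for $\phi(z)=z$,*

$$\lim_{L\to\infty}\mathring f^1=\begin{cases}c_0\rho\,(2+T)e^T&\text{if }A=I_L,\\ c_0\rho\cdot2e^T&\text{if }A=0.\end{cases}\tag{9}$$

The two values in (9) differ, so backpropagation does not converge to NFD. The discrepancy enters in Eq. (5) of Yao et al., where the correlation term has order $L^{-2}$ per layer. That term counts the dependence of $\boldsymbol h_{\ell-1}$ on $\boldsymbol W_\ell^\top\boldsymbol g_\ell$ through $\boldsymbol g_{\ell-1}$ alone. The skip connections also carry this vector into $\boldsymbol g_{\ell-2},\dots,\boldsymbol g_0$, and all of them enter the updated $\boldsymbol h_{\ell-1}$. The full term has order $L^{-1}$, like the drift.

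## 4 Training Dynamics in the Infinite-Depth Limit

### 4.1 Stability in the Coupling

We compare couplings after damping their fast oscillations in depth. Define

$$\Lambda_m=P_m+m^{-1/2}(I-P_m),\qquad\delta(A,A')=\inf_{m\ge1}\|\Lambda_m(A-A')\Lambda_m\|.\tag{10}$$

The two couplings may have different depths. From now on, a prime on anything other than $\phi,\sigma,\mathcal L$ refers to a second network.

**Theorem 1.** *Fix $k_{\max}$, $\eta_{\max}$ and $p\ge2$. The limits in Proposition 1 can all be realized on one probability space so that the following holds. For any triples $(L,A,\eta)$ and $(L',A',\eta')$ with $\eta,\eta'\le\eta_{\max}$, and any $k\le k_{\max}$,*

$$|\mathring f^k-\mathring f'^k|+\sup_t\|H^k_t-H'^k_t\|_p+\sup_t\|G^k_t-G'^k_t\|_p\le C\Big(\delta(A,A')+|\eta-\eta'|+\frac{\mathbf 1_{L\ne L'}}{\sqrt{\min(L,L')}}\Big).\tag{11}$$

*The constant $C$ does not depend on the depths or the couplings.*

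**Corollary 1.** *If $A_L\to\mathbb A$ weakly, then $\mathring f^k$ converges, and $H^k_t,G^k_t$ converge in every $L^p$, uniformly in $t$. The limit depends on the sequence only through $\mathbb A$.*

*Proof.* For each $m$, $\delta(A_L,A_{L'})\le\|P_m(A_L-A_{L'})P_m\|+4m^{-1/2}$. The first term tends to zero because $P_m$ has finite rank. By (11), the dynamics are Cauchy. The same bound compares two sequences with the same weak limit. ∎

**Definition 1.** *NFD($\mathbb A$) is the limit in Corollary 1.*

Every contraction $\mathbb A$ occurs, by taking $A_L=P_L\mathbb AP_L$. Every sequence of couplings has a weakly convergent subsequence. The family NFD($\mathbb A$) is therefore the complete list of possible limits. The next result shows that, for tanh-like activations, the list has no repetitions.

**Theorem 2.** *Suppose $\phi'>0$, and suppose one of the following holds:*

1. *$\phi'(z)\to0$ as $|z|\to\infty$;*
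2. *$\mathbb A$ maps nonnegative functions to nonnegative functions, as $0$ and $I$ do.*

*If NFD($\mathbb A$) and NFD($\mathbb A'$) have the same finite-dimensional distributions for all data and learning rates, then $\mathbb A=\mathbb A'$.*

### 4.2 Layerwise Alignment Does Not Determine the Dynamics

A common diagnostic for weight transport is the angle between $\widetilde{\boldsymbol W}_\ell$ and $\boldsymbol W_\ell$ (Akrout et al., 2019). At initialization and large width, its cosine is $A_{\ell\ell}$.

**Corollary 2.**

1. *Initialize $\widetilde{\boldsymbol W}_\ell=\boldsymbol W_{\pi_L(\ell)}$, where the permutations satisfy $L^{-2}\sum_\ell|\pi_L(\ell)-\ell|\to0$. Then training has the same limit as backpropagation.*
2. *For every contraction $\mathbb A$ and every $r\in[-1,1]$, there are couplings of growing depth with $\max_\ell|A_{\ell\ell}-r|\to0$ whose limit is NFD($\mathbb A$).*

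*Proof.* In the first case $A_LX\to X$ for Lipschitz $X$, and hence for all $X$. In the second, take $L=m^2$ and $A=P_m\mathbb AP_m+r(P_L-P_m)$. This is a contraction, it tends weakly to $\mathbb A$, and $|A_{\ell\ell}-r|\le2/m$. ∎

The cyclic shift $\pi_L(\ell)=\ell+1$ gives a form of gradient independence that does hold. Each layer's backward matrix starts independent of its forward matrix, and backpropagation is still recovered. Conversely, $r=1$ and $\mathbb A=0$ give matrices that agree in every layer up to a vanishing relative error, yet train as if they were fully independent.

## 5 The Cost of Weight Transport

In the one-step test, let $\Phi(A)$ be the bracket in (8), computed with $H^1$ replaced by $H^0$ in $\Sigma$ and $\dot\Sigma$. To first order in $\eta$, the step lowers the loss on $(\boldsymbol x^0,y^0)$ by $\eta\mathcal L'(0,y^0)^2\Phi(A)$.

**Theorem 3.** *Suppose $\phi'>0$. In the one-step test there are constants $C,\kappa>0$, independent of $L$ and $A$, such that:*

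1. *$|\mathring f^1/c_0-\Phi(A)|\le C\eta$ for $\eta\le1$. For $\phi(z)=z$, the left side is zero for every $\eta$.*
2. *$\Phi(A)\le\Phi(I_L)$. If $A_L\to\mathbb A\ne I$ weakly, then $\liminf_L[\Phi(I_L)-\Phi(A_L)]>0$.*
3. *If $\operatorname{Tr}A^\top A\le m$ for an integer $1\le m<L/2$, then $\Phi(I_L)-\Phi(A)\ge\kappa/m$.*

Thus every $\mathbb A\ne I$ gives a different output from backpropagation at all small learning rates. A good approximation nevertheless needs little shared information.

**Corollary 3.** *Let $m$ divide $L$. Measure the error relative to backpropagation at the same depth by the left side of (11).*

1. *The coupling $P_m$, which shares only the $m$ sums of $L/m$ consecutive forward matrices, has error at most $C/m$.*
2. *If $m$ is a power of two, some coupling has error at most $C/m$ and mutual information at most $3mn^2$ nats between the two initial stacks.*
3. *Both rates are optimal. For $\phi(z)=z$ and $L>2m$, every coupling of rank at most $m$, or of mutual information at most $mn^2/2$, has error at least $\kappa|c_0|/m$ in the one-step test.*

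At fixed accuracy, the information needed per initial weight is therefore $O(1/L)$.

## 6 Conclusions

At infinite depth, training sees the correlation between forward and backward weights only through a weak operator limit. The slow modes in depth must be shared to recover backpropagation, and the fast modes may be resampled. NFD describes decoupled training and is one member of an infinite-dimensional family of limits.

Our results take width to infinity first, keep the number of steps fixed, and require a smooth activation. They do not cover ReLU. For activations that do not saturate, we proved Theorem 2 only when one operator preserves positivity.

## A Useful Mathematical Results

For a bounded kernel $K$, the *Schur norm* $\|K\|_{\mathsf S}$ is the supremum of $\|B\circ K\|$ over integral operators $B$ with bounded kernel and $\|B\|\le1$. It is submultiplicative under pointwise products. By dominated convergence, it is lower semicontinuous under bounded pointwise limits.

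**Lemma 1.** *If $K(t,s)=\langle a_t,b_s\rangle_{\mathcal H}$ for a Hilbert space $\mathcal H$, then*

$$\langle X,(B\circ K)Y\rangle=\langle Xa,B(Yb)\rangle_{L^2([0,1];\mathcal H)},\qquad\|K\|_{\mathsf S}\le\sup_t\|a_t\|\,\sup_s\|b_s\|.\tag{12}$$

*Proof.* Expand both sides of the identity. The bound follows because $B$ has the same norm on $\mathcal H$-valued functions. ∎

For a function $X$ from $[0,1]$ to a normed space, write

$$[X]=\sup_t\|X_t\|+\sup_{t_0<\dots<t_N}\Big(\sum_j\|X_{t_{j+1}}-X_{t_j}\|^2\Big)^{1/2}.$$

The second term is the *2-variation* of $X$.

**Lemma 2.** *If $p\ge2$ and $X$ takes values in $L^p(\Omega;\mathcal H)$, then $\big\|\,\|\Lambda_m^{-1}X\|_{L^2([0,1];\mathcal H)}\big\|_p\le[X]$.*

*Proof.* We have $\Lambda_m^{-1}=P_m+\sqrt m(I-P_m)$. Pointwise, $P_mX$ is bounded by $\sup_t\|X_t\|$. On each of the $m$ intervals, $(I-P_m)X$ is bounded by the oscillation of $X$ there. The squared oscillations sum to at most the squared 2-variation. Apply Minkowski's inequality. ∎

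## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Expand each trained matrix as its initial value plus rank-one updates, and expand $\widetilde{\boldsymbol W}_\ell$ by (3). This gives a Tensor Program in the independent matrices $\boldsymbol W_j,\boldsymbol W^\circ_j$. Its maps are pseudo-Lipschitz by Assumption 1. The updates produce the terms containing $c_i$.

Let $\Delta w^k_\ell$ and $\Delta\tilde w^k_\ell$ be $L^{-1/2}$ times the Gaussian parts of $\boldsymbol W_\ell\sigma(\boldsymbol h^k_{\ell-1})/\sqrt n$ and $\widetilde{\boldsymbol W}_\ell^\top\boldsymbol g^k_\ell/\sqrt n$. The second family is independent across cells because $AA^\top+(I_L-AA^\top)=I_L$.

The variable $\hat Z^{\boldsymbol W_\ell^\top\boldsymbol g^i_j}$ enters only through $\Delta\tilde w^i_j$, with coefficient $L^{-1/2}A_{j\ell}$. Hence the sum in (4) contributes

$$L^{-1}\sum_{i<k}\sum_jA_{j\ell}\,R^{ki}(J_\ell,J_j)\,G^i_{J_j}$$

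to the forward increment. Here a cell used as an argument means any point of that cell. In the backward pass, $\boldsymbol W_j^\circ$ produces no such term, since it is never applied untransposed. The matrices $\boldsymbol W_j$ contribute

$$L^{-1}\sigma'(H^k_{J_\ell})\sum_{i\le k}\sum_jA_{\ell j}\,S^{ki}(J_\ell,J_j)\,\sigma(H^i_{J_j}).$$

Summing over cells gives (5) and (6). ∎

*Proof of Proposition 2.* We have $H^0=\xi^0+w^0$. By downward induction over cells, $G^0_t$ is linear in $(v,\Delta\tilde w^0)$, with coefficients depending only on $H^0$. Indeed, this form makes $S^{00}(t,\cdot)=0$, which preserves the form at the next cell. Thus $\mathring f^0=0$ and

$$G^0_r=v+\int_0^1\chi_u(r)\,\sigma'(H^0_u)\,d\tilde w^0_u.$$

Put $\mathcal A=c_0\Sigma+A^\top\circ R^{10}$, and define $Q$ by $c_0Q(t,s)=c_0\rho+\langle\chi_t,\mathcal A\chi_s\rangle$. Then (5) becomes

$$H^1_t=\xi^0+w^1_t+c_0Q(t,1)\,v+c_0\int_0^1Q(t,u)\,\sigma'(H^0_u)\,d\tilde w^0_u.\tag{13}$$

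Differentiating gives $R^{10}=c_0\dot\Sigma Q$, and hence (7). Pairing (13) with $G^1_1=v+c_0H^0_1$ gives (8).

For $\phi(z)=z$, put $b=1+T/L$. Then $\dot\Sigma=T$ and $\Sigma_t=T(\rho+\langle\chi_t,\Sigma\rangle)$, so $\Sigma=T\rho b^{\ell-1}$ on $J_\ell$. Neither depends on $\eta$. For $A=0$, $Q(1,1)=\rho b^L$. For $A=I_L$, the values $q_\ell=Q(\ell/L,\ell/L)$ satisfy $q_0=\rho$ and $q_\ell=bq_{\ell-1}+(T/L)\rho b^{\ell-1}$. Hence $q_L=\rho b^L+T\rho b^{L-1}$. This proves (9). ∎

## C Stability in the Coupling: Proof of Theorem 1

### C.1 Stable Fields and Operators

Let $\Omega$ be generated by a sequence of independent standard Gaussians. The Hilbert space $L^2([0,1];L^2(\Omega))$ is separable. Choose linear isometries $\mathsf Z,\tilde{\mathsf Z}$ from it into the closed spans of two disjoint subsequences. Build $(\xi^k)$ and $v$ from the remaining Gaussians. For every network, set recursively

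$$\Delta w^k_\ell=\mathsf Z\big(\mathbf 1_{J_\ell}\sigma(H^k)\big),\qquad\Delta\tilde w^k_\ell=\tilde{\mathsf Z}\big(\mathbf 1_{J_\ell}G^k\big).$$

Each argument is a fixed vector of the Hilbert space. The values are therefore jointly Gaussian with the required covariances.

Fix two networks and an integer $m$. Let $\varepsilon$ be the bracket on the right of (11), with $\|\Lambda_m(A-A')\Lambda_m\|$ in place of $\delta$. No constant below depends on $m$, so we may take the infimum at the end. The variable $s$ in $D_s$ avoids the grid points of both networks.

Every object below is a pair, with one member for each network. A *field* is a random function of finitely many depth variables.

- A field is **bounded** if, for every $p$, both members satisfy $[X]\le C_p$ as $L^p$-valued functions of each variable, uniformly in the others.
- A bounded field is **stable** if $\sup\|X-X'\|_p\le C_p\varepsilon$ for every $p$. It is **$u$-stable** if $\int\|X-X'\|_p^2\,du\le C_p\varepsilon^2$ for every $p$, uniformly in the variables other than $u$.
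- A deterministic kernel is **tame** if both members have the form $\langle a_t,b_s\rangle_{\mathcal H}$ with $[a],[b]\le C$. It is a **stable kernel** if also $\|K-K'\|_{\mathsf S}\le C\varepsilon$.
- A **stable operator** has the form $\mu+A\circ K$ or $\mu+A^\top\circ K$. Here $K$ is a stable kernel, and $\mu$ is multiplication by a deterministic function with $|\mu|,|\mu'|\le C$ and $|\mu-\mu'|\le C\varepsilon$.

Each class of fields is closed under sums, products, expectations and Lipschitz functions. Stable fields are $u$-stable. If $X_t$ is bounded or stable, so is $X_{t\vee u}$. The fields $\chi_t(u)$ and $\bar\chi_t(u)$ are both $u$-stable and $t$-stable, because their two members differ on a set of measure at most $\varepsilon^2$ in either variable.

**Lemma 3.** *Let $X,Y$ be fields, paired in the variable $u$, and let $\mathcal A$ be a deterministic operator.*

1. *If $X,Y$ are bounded and $\|\mathcal A\|,\|\mathcal A'\|\le C$, then $\langle X,\mathcal AY\rangle$ is bounded.*
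2. *If $X,Y$ are $u$-stable and $\mathcal A$ is stable, then $\langle X,\mathcal AY\rangle$ is stable.*

*If $X=X(u,t)$ and $Y=Y(u,s)$, then $\mathbb E\langle X,\mathcal AY\rangle$ is a tame kernel in case 1 and a stable kernel in case 2.*

*Proof.* The Hölder and Minkowski inequalities give

$$\|\langle X,\mathcal AY\rangle\|_p\le\|\mathcal A\|\Big(\int\|X\|_{2p}^2du\Big)^{1/2}\Big(\int\|Y\|_{2p}^2du\Big)^{1/2}.\tag{14}$$

Applying this to increments along a partition and summing the squares proves 1.

For 2, take $\mathcal A=\mu+A\circ K$; the transposed case is identical. The difference of the two members is

$$\langle X-X',\mathcal AY\rangle+\langle X',\mathcal A(Y-Y')\rangle+\langle X',(\mu-\mu'+A\circ(K-K'))Y'\rangle+\langle X',((A-A')\circ K')Y'\rangle.$$

The first three terms are $O(\varepsilon)$ by (14). Write $K'=\langle a'_t,b'_s\rangle$. By (12), the last term equals

$$\big\langle\Lambda_m^{-1}(X'a'),\ \big(\Lambda_m(A-A')\Lambda_m\big)\,\Lambda_m^{-1}(Y'b')\big\rangle,$$

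which is $O(\varepsilon)$ in every $L^p$ by Lemma 2.

For the last assertion, use the factorization $a_t=X(\cdot,t)$, $b_s=\mathcal AY(\cdot,s)$ in $L^2(\Omega\times[0,1])$. This gives tameness. The expectation of each of the four terms above is an inner product of a function of $t$ and a function of $s$, whose norms have product $O(\varepsilon)$. Lemma 1 bounds its Schur norm. ∎

We prove the following by induction on $k$. Here $D$ ranges over all $D^j$ and $\tilde D^j$.

> $(\mathrm I_k)$ For $i<k$, the fields $H^i,G^i,c_i$ are stable. The fields $D_sH^i_t$ and $D_sG^i_t$ are $t$-stable. The fields $D_sH^i_1$ and $D_sG^i_0$ are stable.

The statement $(\mathrm I_0)$ is empty. Assume $(\mathrm I_k)$. Then $H^k_0$, $G^k_1$, $D_sH_0^k$ and $D_sG_1^k$ are stable.

### C.2 The Forward Pass

Consider trial data $V=(F,(R^i)_{i<k})$, where $F$ is a step function with values in $L^2(\Omega)$ and the $R^i$ are step kernels. Put

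$$\mathcal A^i(V)=c_i\mathbb E[\sigma(H^i)\sigma(F)]+A^\top\circ R^i.$$

Define $\Gamma V=(\hat F,(\hat R^j))$ by

$$\begin{aligned}\hat F_t&=H^k_0+\mathsf Z(\chi_t\sigma(F))+\sum_{i<k}\langle\chi_t,\mathcal A^i(V)G^i\rangle,\\ \hat R^j(t,s)&=\mathbb E[\sigma'(\hat F_t)\tilde D^j_sH^k_0]+\sum_{i<k}\mathbb E\big\langle\sigma'(\hat F_t)\chi_t,\ \mathcal A^i(V)\tilde D^j_sG^i\big\rangle.\end{aligned}\tag{15}$$

The true data $V_*=(H^k,(R^{ki}))$ are a fixed point of $\Gamma$. The Gaussian field $\mathsf Z(\chi_t\sigma(F))$ is bounded when $\sup\|F\|_2\le C$. It is stable when also $\sup\|F-F'\|_2\le C\varepsilon$. Both facts follow from the isometry.

**Contraction.** Let $\omega_t=e^{-\lambda t}$ and

$$\|V\|_\lambda=\sup_t\omega_t\|F_t\|_2+\sum_i\|\omega_tR^i(t,s)\|_{\mathsf S}.$$

Then $\|V\|_\lambda\le\|V\|_0\le e^\lambda\|V\|_\lambda$. For trial data $V,V^\circ$,

$$\|\omega\mathcal A^i(V)\|\le C(1+\|V\|_\lambda),\qquad\|\omega(\mathcal A^i(V)-\mathcal A^i(V^\circ))\|\le C\|V-V^\circ\|_\lambda.$$

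Moreover $\omega_t\langle\chi_t,\zeta\rangle=\langle\omega_t\chi_t/\omega,\,\omega\zeta\rangle$, and $\omega_t\chi_t/\omega$ has norm at most $\lambda^{-1/2}$ in $L^2[0,1]$. The same factor controls the Gaussian term. Each term of $\hat R^j$ is an inner product of a function of $t$ and a function of $s$, so Lemma 1 applies. For $\lambda\ge1$ we obtain, with $C$ independent of $\lambda$,

$$\|\Gamma V\|_\lambda\le C+\frac C{\sqrt\lambda}\|V\|_\lambda,\qquad\|\Gamma V-\Gamma V^\circ\|_\lambda\le\frac{C(1+\|V^\circ\|_0)}{\sqrt\lambda}\|V-V^\circ\|_\lambda.\tag{16}$$

The factor $1+\|V^\circ\|_0$ comes from varying $\sigma'(\hat F_t)$ while keeping $\mathcal A^i(V^\circ)$ fixed.

**Bounds.** Step data have finite norm. Taking $\lambda$ large in the first inequality gives $\|V_*\|_0,\|V_*'\|_0\le C$. By Lemma 3(1) and (15), $H^k$ is bounded and the $R^{ki}$ are tame.

**Stability.** Feed the same data $V'_*$ to both networks. The pair $(\mathcal A^i(V'_*),\mathcal A'^i(V'_*))$ is a stable operator, since both members use the same tame kernel. Apply Lemma 3(2) first to $\hat F$ and then to $\hat R$. This gives $\|\Gamma V'_*-\Gamma'V'_*\|_0\le C\varepsilon$. Now

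$$V_*-V'_*=(\Gamma V_*-\Gamma V'_*)+(\Gamma V'_*-\Gamma'V'_*).\tag{17}$$

For large $\lambda$, (16) absorbs the first term, so $\|V_*-V'_*\|_0\le C\varepsilon$.

Thus the $R^{ki}$ are stable kernels, and the true operators $\mathcal A^i=\mathcal A^i(V_*)$ are stable. The fields $w^k$, $H^k$ and $\theta_u=H^k_0+\int_0^u\alpha^k$ are then stable. Finally,

$$D_sH^k_t=\mathbf 1_{D=D^k}\,\chi_t(s)+D_sH^k_0+\langle\chi_t,D_s\alpha^k\rangle,\qquad D_s\alpha^k=\sum_{i<k}\mathcal A^iD_sG^i.\tag{18}$$

The first term is $t$-stable and is constant at $t=1$. The others are stable. In particular, $\tilde D^i_sH^k_t$ is stable.

### C.3 The Anticipating Integral

Write $H=H^k$. The integrand in (6) depends on backward noise from every cell, so the Itô isometry does not apply. However, $H_t=w^k_t+\theta_{\underline t}$, where $w^k$ is independent of $\tilde{\mathsf Z}$ and $\theta$ is absolutely continuous.

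For $\psi\in\{\sigma',\sigma''\}$ and a step function $F$ with values in $L^2(\Omega)$, put

$$\mathcal I^\psi_t(F)=\sum_{J_\ell\subset[\bar t,1]}\psi(H_{J_\ell})\,\tilde{\mathsf Z}(\mathbf 1_{J_\ell}F).$$

**Lemma 4.** *We have $\|\mathcal I^\psi_t(F)\|_p\le C_p(\int_t^1\|F_u\|_2^2du)^{1/2}$. The field $\mathcal I^\psi(F)$ is bounded if $\sup\|F\|_2,\sup\|F'\|_2\le C$. It is stable if also $\sup\|F-F'\|_2\le C\varepsilon$.*

*Proof.* For $z\in\mathbb R$, let $M_t(z)$ be the same sum with $\psi(w^k_{J_\ell}+z)$ in place of $\psi(H_{J_\ell})$. Apply the fundamental theorem of calculus along $\theta$ in each cell's term, and exchange the sum and the integral. This gives the pathwise identity

$$\mathcal I^\psi_t(F)=M_t(\theta_0)+\int_0^1\partial_zM_{t\vee u}(\theta_u)\,\alpha^k_u\,du.\tag{19}$$

Put $|M|_*^2=\sum_{j\le3}\int|\partial_z^jM|^2(1+z^2)^{-1}dz$. The Sobolev inequality on unit intervals gives $|\partial^j_zM(z)|\le C(1+|z|)|M|_*$ for $j\le2$.

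Conditionally on $\mathsf Z$, all the variables $\partial_z^jM_t(z)$ and $\partial_z^jM'_t(z)$ are jointly centered Gaussian. For $t\le r$ and $j\le3$, the conditional variance of $\partial_z^j(M_t-M_r)(z)$ is at most $C\int_{\bar t}^{\bar r}\|F_u\|_2^2du$. When $F,F'$ are bounded, that of $\partial^j_z(M_t-M'_t)(z)$ is at most

$$C\int_0^1\Big(|\bar\chi_t(u)-\bar\chi'_t(u)|+|w^k_u-w'^k_u|^2+\|F_u-F'_u\|_2^2\Big)du.$$

Both bounds are uniform in $z$. Minkowski's inequality gives

$$\big\||M_t-M_r|_*\big\|_p\le C_p\Big(\int_{\bar t}^{\bar r}\|F_u\|_2^2du\Big)^{1/2}.$$

Under the last hypothesis of the lemma, it also gives $\big\||M_t-M'_t|_*\big\|_p\le C_p\varepsilon$.

Since $M_1=0$ and $\theta$ is stable, the fields $M_t(\theta_0)$ and $\partial_zM_{t\vee u}(\theta_u)$ have all three claimed properties. These pass to (19) by (14) and Lemma 3, because $\alpha^k=\sum_i\mathcal A^iG^i$. ∎

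### C.4 The Backward Pass

The trial data are now $V=(F,(S^i)_{i\le k})$. Put

$$\mathcal B^i(V)=\mathbf 1_{i<k}\,c_i\mathbb E[G^iF]+A\circ S^i,\qquad\beta=\sum_{i\le k}\mathcal B^i(V)\sigma(H^i),\qquad D_s\beta=\sum_{i\le k}\mathcal B^i(V)D_s\sigma(H^i),$$

$$\hat F_t=G^k_1+\mathcal I^{\sigma'}_t(F)+\langle\bar\chi_t\sigma'(H),\beta\rangle,\qquad N_t=\mathcal I^{\sigma''}_t(F)+\langle\bar\chi_t\sigma''(H),\beta\rangle.$$

For the true data $V_*=(G^k,(S^{ki}))$, differentiate (6), insert (18), and exchange the order of summation. This gives

$$\begin{aligned}D_sG^k_t={}&D_sG^k_1+\mathbf 1_{D=\tilde D^k}\,\bar\chi_t(s)\sigma'(H_s)+\mathbf 1_{D=D^k}\,N_{t\vee s}\\&+N_t\,D_sH_0+\langle N_{t\vee\cdot},D_s\alpha^k\rangle+\langle\bar\chi_t\sigma'(H),D_s\beta\rangle.\end{aligned}\tag{20}$$

For trial data, let $\hat S^j(t,s)$ be the expectation of the right side with $D=D^j$. The map $\Gamma V=(\hat F,(\hat S^j))$ is affine, fixes $V_*$, and satisfies $\|\Gamma0\|_0\le C$.

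The term $\mathbb EN_{t\vee s}$ needs separate treatment. Among the Gaussians on which $H$ depends, $\tilde{\mathsf Z}(\mathbf 1_{J_\ell}F)$ is correlated only with $\Delta\tilde w^i_\ell$, $i<k$. Gaussian integration by parts, which also holds for singular covariances, gives

$$\mathbb EN_{t\vee s}=\langle\bar\chi_t,\bar\chi_s\nu\rangle,\qquad\nu_u=\sum_{i<k}\mathbb E[\sigma'''(H_u)\tilde D^i_uH_u]\,\mathbb E[G^i_uF_u]+\mathbb E[\sigma''(H_u)\beta_u].\tag{21}$$

**Contraction and bounds.** Define $\|V\|_\lambda$ as before, now with $\omega_t=e^{-\lambda(1-t)}$. The operator $\omega\mathcal B^i(V)$ and the function $\omega\nu\in L^2[0,1]$ have norm at most $C\|V\|_\lambda$. The function $\omega_t\bar\chi_t/\omega$ has norm at most $\lambda^{-1/2}$. With Lemma 4, this gives

$$\sup_t\omega_t\big(\|\hat F_t-G^k_1\|_2+\|N_t\|_2\big)\le C\lambda^{-1/2}\|V\|_\lambda.$$

Apply Lemma 1 to (21) and to the last three terms of (20), using $\omega_t\le\omega_{t\vee u}$. It follows that the linear part of $\Gamma$ has norm at most $C\lambda^{-1/2}$.

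Hence $\|V_*\|_0,\|V_*'\|_0\le C$. By Lemmas 3 and 4, $G^k$ and $N$ are bounded and the $S^{ki}$ are tame. For the term (21), tameness holds because $s\mapsto\bar\chi_s\nu$ has 2-variation at most $\|\nu\|_{L^2[0,1]}$.

**Stability.** Feed $V'_*$ to both networks. The resulting operators $\mathcal B^i$ are stable, so $\hat F$ and $N$ are stable. By Lemma 3, every term of $\hat S^j$ other than (21) is a stable kernel.

For (21), take a contraction $B$ with bounded kernel and unit vectors $X,Y\in L^2[0,1]$. Put $q(r)=\langle\mathbf 1_{[0,r]}X,B\mathbf 1_{[0,r]}Y\rangle$ and $q_L(r)=q(\underline r)$. Then

$$\big\langle X,(B\circ\mathbb EN_{t\vee s})Y\big\rangle=\langle\nu,q_L\rangle.$$

The increment of $q$ over an interval $J$ is at most $\|\mathbf 1_JX\|+\|\mathbf 1_JY\|$. Hence $[q],[q_L]\le3$ and $\|q_L-q\|_{L^2[0,1]}\le2L^{-1/2}$. The difference between the two networks is

$$\langle\nu-\nu',q_L\rangle+\langle\nu',q_L-q_{L'}\rangle.$$

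The second term is $O(\varepsilon)$, and vanishes if $L=L'$. In the first, the sum over $i$ in (21) changes by $O(\varepsilon)$ uniformly, since $\tilde D^i_sH_t$ is stable. The remaining part is the change in $\mathbb E\langle q_L\sigma''(H),\beta\rangle$. This is $O(\varepsilon)$ by Lemma 3, because $(q_L,q_L)$ is a stable field. The constants do not depend on $B,X,Y$, so (21) is a stable kernel.

We have shown $\|\Gamma V'_*-\Gamma'V'_*\|_0\le C\varepsilon$. The decomposition (17) again gives $\|V_*-V'_*\|_0\le C\varepsilon$. The true operators $\mathcal B^i$ are therefore stable, and so are $G^k$ and $N$. In (20), the second term is $t$-stable and is stable at $t=0$. All other terms are stable.

Finally, $\mathring f^k=\mathbb E[G^k_1H^k_1]$ and $c_k$ are stable. This proves $(\mathrm I_{k+1})$ and Theorem 1. ∎

## D Recovering the Coupling: Proof of Theorem 2

Use the one-step test with $A_L=P_L\mathbb AP_L$ and $A'_L=P_L\mathbb A'P_L$. Write $K_L=\dot\Sigma Q=R^{10}/c_0$.

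**Step 1: $K_L$ is bounded below.** The variable $H^0_t$ is centered Gaussian. By Gronwall's inequality, its variance lies between $\rho$ and $C(1+\rho)$, with $C$ independent of $\rho$. At $\eta=0$ we have $H^1=H^0$. Theorem 1 therefore gives $\sup_t\|H^1_t-H^0_t\|_2=O(\eta)$ for fixed input, uniformly in $L$. Hence $\Sigma\ge0$ for small $\eta$. Since $\phi'>0$ and the features are bounded in $L^2$, $\dot\Sigma$ has a positive lower bound independent of $L$.

In case 2, $A_L$ has nonnegative entries. Induction over cells in (7) gives $Q\ge\rho$.

In case 1, $\vartheta=\sup_{L,t}\mathbb E\sigma'(H^0_t)^2$ tends to zero as $\rho\to\infty$. For $\rho\ge1$ and then $\eta$ small, we have $\|\dot\Sigma\|_{\mathsf S}\le2\vartheta$ and $0\le\Sigma\le C_1\rho$, with $C_1$ independent of $\rho$. By (7) and Lemma 1,

$$\|Q\|_{\mathsf S}\le(1+C_1)\rho+2\vartheta\|Q\|_{\mathsf S}.$$

The last term of (7) has absolute value at most $2\vartheta\|Q\|_{\mathsf S}$. For large $\rho$ this is at most $\rho/2$, so $Q\ge\rho/2$.

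In both cases we can fix the input and $\eta$ so that $K_L\ge\kappa>0$ for all $L$.

**Step 2: the law determines the limit of $K_L$.** By Appendix C, $Q$ and $\dot\Sigma$ are stable fields and $R^{10}$ is a stable kernel. Hence $K_L$ converges uniformly to some $K$. It is also Cauchy in Schur norm, so by lower semicontinuity it converges to $K$ in that norm. From (13),

$$\mathbb E[H^1_t(G^0_s-G^0_1)]=c_0\int_{\bar s}^1Q(t,u)\,\mathbb E[\sigma'(H^0_u)^2]\,\mathbb E[(G^0_u)^2]\,du.$$

The weight in this integral is bounded below. The limit of $Q$ is continuous in its second variable, since $|Q(t,s)-Q(t,r)|\le C\|\chi_s-\chi_r\|$. The limiting law therefore determines the limits of $Q$, $\Sigma$ and $\dot\Sigma$. In particular $K'_L$ has the same limit $K$.

Subtract the two versions of (7). Indicators of intervals span a dense subspace, so the uniformly bounded operators

$$B_L=(A_L-A'_L)^\top\circ K$$

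tend weakly to zero.

**Step 3: division by $K$.** Let $\mathcal S$ be the algebra of bounded kernels that are Schur-norm limits of step kernels. For a step kernel $K^\circ$, the operator $B_L\circ K^\circ$ is a fixed finite combination of operators $\mathbf 1_JB_L\mathbf 1_{\tilde J}$. It therefore tends weakly to zero. By approximation, the same holds for all $K^\circ\in\mathcal S$.

Choose $N$ so that $K-K_N$ has supremum norm and Schur norm at most $\kappa/2$. Then

$$\frac1K=\sum_{j\ge0}\frac{(K_N-K)^j}{K_N^{\,j+1}}.$$

Since $K_N$ is constant on $N^2$ rectangles, $\|K_N^{-j-1}\|_{\mathsf S}\le N^2\kappa^{-j-1}$. The series converges in both norms, so $1/K\in\mathcal S$. Thus $(A_L-A'_L)^\top=B_L\circ(1/K)$ tends weakly to zero, and $\mathbb A=\mathbb A'$. ∎

## E Proofs of Theorem 3 and Corollary 3

*Proof of Theorem 3.* Write (7) as $Q=Q^{(0)}+\Psi_AQ$, where $\Psi_AQ$ is its last term.

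**Part 1.** With $\omega_t=e^{-\lambda t}$, Lemma 1 gives

$$\|\omega_t\Psi_AK\|_{\mathsf S}\le\lambda^{-1/2}\|\sigma'\|_\infty^2\|\omega_tK\|_{\mathsf S}.$$

So $(1-\Psi_A)^{-1}$ is bounded in Schur norm, uniformly in $L$ and $A$. By Theorem 1, replacing $H^1$ by $H^0$ changes $\Sigma$ by $O(\eta)$ uniformly and $\dot\Sigma$ by $O(\eta)$ in Schur norm. Hence $Q$ changes by $O(\eta)$ in Schur norm. Substituting into (7) shows that $Q(1,1)$ changes by $O(\eta)$. For $\phi(z)=z$ nothing changes, by Appendix B.

**Part 2.** From now on $H^1$ is replaced by $H^0$. Put $\dot\sigma_t=\sigma'(H^0_t)$ and $Q^{(j)}_A=\Psi_A^jQ^{(0)}$. Then $Q=\sum_jQ_A^{(j)}$, and the sum is finite.

We claim that $Q^{(j)}_A(t,s)=\langle a_t,b_s\rangle$ with $\|a_t\|^2,\|b_t\|^2\le Q^{(j)}_{I_L}(t,t)$. For $j=0$, take $a_t=b_t=(\sqrt\rho,\sqrt\Sigma\chi_t)$. Given the claim for $j$, (12) gives

$$Q^{(j+1)}_A(t,s)=\big\langle\chi_t\,\dot\sigma\otimes a,\ A^\top(\chi_s\,\dot\sigma\otimes b)\big\rangle.$$

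At $s=t$, both vectors have squared norm at most

$$\int\chi_t(u)\,\dot\Sigma(u,u)\,Q^{(j)}_{I_L}(u,u)\,du=Q^{(j+1)}_{I_L}(t,t).$$

This proves the claim. By Cauchy–Schwarz, $Q_A^{(j)}(1,1)\le Q_{I_L}^{(j)}(1,1)$ for every $j$. Keeping only the difference at $j=1$,

$$\Phi(I_L)-\Phi(A)\ge\rho\,\mathbb E\langle\dot\sigma,(I-A)\dot\sigma\rangle+\int_0^1\Sigma_r\,\mathbb E\langle\bar\chi_r\dot\sigma,(I-A)\bar\chi_r\dot\sigma\rangle\,dr.$$

The quadratic form of $I-A$ is nonnegative. Replacing $\dot\sigma$ by its mean $\gamma_t=\mathbb E\dot\sigma_t$ can therefore only lower the right side. Both $\Sigma$ and $\gamma$ have positive lower bounds independent of $L$. Thus

$$\Phi(I_L)-\Phi(A)\ge\kappa_1\int_0^1\langle\bar\chi_r\gamma,(I-A)\bar\chi_r\gamma\rangle\,dr\ge0.\tag{22}$$

If $A_L\to\mathbb A$ weakly, the integral converges to the same expression for $\mathbb A$, with $\mathbf 1_{[r,1]}$ and the limit of $\gamma$. If that expression is zero, the contraction $\mathbb A$ fixes $\mathbf 1_{[r,1]}\gamma$ for almost every $r$. These functions span a dense subspace, so $\mathbb A=I$.

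**Part 3.** We have $\langle X,(I-A)X\rangle\ge\frac12\langle X,(I-A^\top A)X\rangle$. The integral in (22) is therefore at least

$$\tfrac12\operatorname{Tr}\big[(I_L-A^\top A)\,\operatorname{diag}(\gamma)\,\mathcal C\,\operatorname{diag}(\gamma)\big],\qquad\mathcal C_{\ell j}=\frac{\min(\ell,j)-1}{L^2}.$$

The matrix $\mathcal C$ is the covariance of a random walk. Its nonzero eigenvalues are

$$\lambda_j=\Big(2L\sin\frac{(2j-1)\pi}{4L-2}\Big)^{-2}\ge\frac1{4\pi^2j^2},\qquad1\le j\le L-1.$$

Since $0\preceq A^\top A\preceq I_L$ and $\operatorname{Tr}A^\top A\le m$, the trace is at least the sum of all but the $m$ largest eigenvalues of $\operatorname{diag}(\gamma)\,\mathcal C\operatorname{diag}(\gamma)$. That sum is at least $(\min\gamma)^2\sum_{j=m+1}^{2m}\lambda_j\ge\kappa_2/m$. ∎

*Proof of Corollary 3.* Part 1 follows from Theorem 1, because $\Lambda_m(P_L-P_m)\Lambda_m=(P_L-P_m)/m$.

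The mutual information between the two Gaussian stacks is

$$-\tfrac{n^2}2\log\det(I_L-A^\top A)\ge\tfrac{n^2}2\operatorname{Tr}A^\top A.$$

Also $\operatorname{Tr}A^\top A\le\operatorname{rank}A$. Part 3 now follows from Theorem 3.

For part 2, write $m=2^r$ and take $A=\sum_{j=0}^r\frac34\,4^{j-r}P_{2^j}$. Replace the projections by $P_L$ one at a time, and then raise the total coefficient to one. All intermediate matrices are couplings. By Theorem 1, the total error is at most

$$C\Big(\sum_{j=0}^r4^{j-r}2^{-j}+4^{-r-1}\Big)\le3C/m.$$

The nonzero eigenvalues of $A$ are $1-4^{j-r-1}$, $0\le j\le r$, with multiplicity at most $2^j$. The information is therefore at most $n^2\sum_{j\le r}2^j(r+1-j)\log2\le3mn^2$. ∎

## F Related Work

**Infinite-depth training limits.** The comparison of ordinary and decoupled training at infinite depth, and the system NFD($0$), are due to Yao et al. (2025). Nonvanishing response terms for $A=I$ already appear in the mean-field derivation of Bordelon et al. (2024) and in Yang et al. (2024). The failure of GIA is thus implicit in those works. Yang et al. (2024) and Zhang & Hayou (2026) prove depth limits of backpropagation for linear networks, the latter jointly in width and depth. Their one-step output, with only residual weights trained, agrees with the term $Te^T$ in (9). Chaintron et al. (2026) treat nonlinear two-layer blocks under $1/L$ scaling, where the Brownian noise vanishes. These results concern $A=I$ or $A=0$. Our contribution is the dependence on a general coupling, together with its converse and its sharp cost.

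**Weight transport.** Giving forward and backward weights the same updates goes back to Kolen & Pollack (1994); see also Akrout et al. (2019). Fixed random feedback is due to Lillicrap et al. (2016). The closest model to (3) is that of Bordelon & Pehlevan (2023). They derive mean-field equations at fixed depth for fixed feedback matrices correlated with the same layer's initial weights, which corresponds to a scalar $A$.

**Correlations across depth.** Marion et al. (2025) and Benning et al. (2026) study forward weights that are correlated across layers, at initialization. Zhou & Bordelon (2026) regroup hidden units between neighboring blocks while preserving a limiting dynamics. In our setting each stack remains i.i.d., and only the relation between the two stacks varies.

**Techniques.** Lemma 1 is the elementary half of the classical description of Schur multipliers (Pisier, 2001). Substituting a random argument into a parametrized stochastic integral, as in Lemma 4, is a standard device of anticipating calculus (Nualart, 2006). Step 3 of Appendix D follows Newman's (1975) proof of Wiener's lemma. Equation (7) is a weighted discrete analogue of the Goursat equation for signature kernels (Salvi et al., 2021).
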